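\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Travelling salesman orderings for recursive multiplication of matrices with decay on graphs: a threshold at cubic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how the order of rows and columns affects the number of tasks in recursive quadtree multiplication of matrices with decay. Three methods are covered: multiplication of truncated matrices, the sparse approximate matrix multiply (SpAMM), and their combination [A. G. Artemov, arXiv:1906.08148]. The truncation threshold is fixed. The elements decay exponentially with the distance in a connected graph on $n$ vertices whose balls of radius $R$ have $O(R^\beta)$ vertices. A customary way to preserve locality is to list the indices along a short travelling salesman tour. We show that this is compatible with linear scaling on all such graphs if and only if $\beta<3$. For $\beta<3$, every such graph has a tour of length below $2n$ that gives $O(n)$ tasks. For $\beta\ge3$, there are graphs and matrices for which every tour of length $O(n)$ gives $\Omega\big((n^{1-1/\beta}\ln n)^{3/2}\big)$ tasks, and we prove that the exponent of $n$ is optimal. If the length of the tour is not restricted, $O(n)$ tasks can be achieved for every $\beta$.
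\end{abstract}

\section{Introduction}\label{intro}

Linear scaling electronic structure methods spend much of their time multiplying matrices whose elements decay with a distance $d(i,j)$ between the indices. A convenient storage format for such matrices is the quadtree. A product is split recursively into eight products of quadrants, and a branch is abandoned as soon as it is seen to be negligible. Artemov \cite{artemov} compares three versions of this scheme in a distributed task-based framework. The error analysis there assumes exponential decay and a growth condition from \cite{localized}: at most $\gamma R^\beta$ indices lie within distance $R$ of any index. No coordinates are involved.

For a fixed threshold, these assumptions leave $O(n)$ scalar products to be computed, where $n$ is the matrix size. They do not bound the cost of finding those products by $O(n)$. A task sees only one level of the hierarchy, so it may spawn subtasks for two large sub-matrices whose product later turns out to be negligible. How often this happens depends on the order of the indices. The usual remedy is to keep consecutive indices close to each other. As recalled in \cite{artemov}, the space filling curves used for this purpose since \cite{challacombe} serve as heuristics for the travelling salesman problem.

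We ask whether this remedy is sound under the assumptions of the error analysis. \emph{Do decay and polynomial growth guarantee a short tour along which the recursion creates only $O(n)$ tasks?}

For distances in connected graphs, the answer is yes if $\beta<3$ and no if $\beta\ge3$. More precisely, the worst-case exponent of $n$ in the task count of the best tour of linear length is
\[
\max\Big\{1,\ \frac32-\frac{3}{2\beta}\Big\},
\]
and at $\beta=3$ the count can be $\Omega(n\ln^{3/2}n)$. The loss is caused by the requirement that the tour be short, since for every $\beta$ some other ordering gives $O(n)$ tasks.

\paragraph{Related work}
SpAMM is due to Challacombe and Bock \cite{cb,bc}, who order atoms along a Hilbert curve. In \cite{cb} they name ordering and the cost of recursion among the problems left unexplored. On the basis of tests, they postulate a cost of at most $O(n\log n)$ for sufficiently fast decay.

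The closest earlier analysis is by Rubensson and Rudberg \cite[Section 5.1]{rr}. They bound the expected number of tasks by $O(n^{3/2})$ for a random pattern with $O(n)$ non-zero elements. They obtain $O(n)$ for banded matrices, and estimate $O(n)$ for evenly distributed particles in Euclidean space ordered by recursive division of space. We know of no earlier bound that uses only the growth condition, and of no superlinear lower bound that applies to all short tours. Decay with respect to a graph distance is the setting of Benzi, Boito and Razouk \cite{bbr}.

Our proofs use several known ideas. The short tour traverses a spanning tree built from nested clusters, as in \cite{akpw}. The clusters come from exponential shifts \cite{mpx,mpvx}, ball growing \cite{awerbuch}, and rounding on a forest \cite{lst}. We need every cluster, and not just the average one, to have a small boundary; tilings with this property are known for amenable groups \cite{dhz}. The lower bound uses subdivided random regular graphs, a standard source of examples with polynomial growth; see \cite{kl} for a related use of expanders. The result on unrestricted orderings is a short application of the embedding theorem of Krauthgamer and Lee \cite{kl} and linear hashing \cite{cw}.

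\paragraph{Outline and structure}
The main contributions are the upper and lower bounds for short tours, Theorems \ref{thm:upper} and \ref{thm:lower}. Section \ref{algorithms} describes the three methods and the quantity we count. Section \ref{estimates} states the estimates, and Section \ref{details} describes the orderings and graphs behind them. Section \ref{conclusion} discusses their scope. All proofs are collected in Appendix \ref{proofs}.

\section{The multiplication algorithms}\label{algorithms}

Let $A$ and $B$ be matrices indexed by a set $I$ of $n$ elements. An \emph{ordering} is a list $\pi=(\pi_1,\dots,\pi_n)$ of $I$, applied to the rows and columns of both matrices. For $s=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, cut $\pi$ into $\lceil n/s\rceil\le 2n/s$ runs of $s$ consecutive indices, the last one possibly shorter. We call these runs the \emph{blocks of size $s$}.

A recursive call corresponds to a triple $(X,Y,W)$ of blocks of the same size and is responsible for the product $A_{XY}B_{YW}$. Given a threshold $\tau>0$, let $\tilde A$ and $\tilde B$ be obtained by replacing all elements of magnitude below $\tau$ by zero. The three methods of \cite{artemov} proceed with a call if it passes the following test:
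\begin{center}
\begin{tabular}{ll}
Truncmul: & $\tilde A_{XY}\ne0$ and $\tilde B_{YW}\ne0$;\\[2pt]
SpAMM: & $\|A_{XY}\|_F\,\|B_{YW}\|_F\ge\tau$;\\[2pt]
Hybrid: & $\|\tilde A_{XY}\|_F\,\|\tilde B_{YW}\|_F\ge\tau$.
\end{tabular}
\end{center}
A \emph{task} is a triple that passes the test. If a triple passes, then so does its parent, so the recursion reaches every task. We write $T(\pi)$ for the number of tasks of all sizes. Each task issues a bounded number of further calls and additions, so counting those as well changes only a constant factor.

As in \cite{rr}, the recursion goes down to single elements. Under the assumptions below, any other fixed leaf size $2^k$ changes $T(\pi)$ by $O(n)$ and does not affect the asymptotic results.

\section{Task count estimates}\label{estimates}

Let $G$ be a connected graph on $I$, let $d(i,j)$ be the number of edges on a shortest path from $i$ to $j$, and let $N_d(i,R)=\{j:d(i,j)\le R\}$. The distance between two sets is the least distance between their elements.

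\begin{definition}\label{def:growth}
Let $\gamma,\beta\ge1$. The connected graph $G$ has \emph{$(\gamma,\beta)$-growth} if $|N_d(i,R)|\le\gamma R^\beta$ for all $i\in I$ and $R\ge1$. In particular, its degrees are less than $\gamma$.
\end{definition}

\begin{definition}\label{def:decay}
The matrices $A$ and $B$ have \emph{exponential decay on $G$}, with constants $c,\alpha>0$, if $|A_{ij}|,|B_{ij}|\le ce^{-\alpha d(i,j)}$ for all $i,j\in I$.
\end{definition}

\begin{definition}\label{def:length}
The \emph{length} of an ordering is $\Lambda(\pi)=\sum_{i<n}d(\pi_i,\pi_{i+1})$.
\end{definition}

The least possible length lies between $n-1$ and $2(n-1)$. Hence the orderings of length $O(n)$, which we call \emph{short tours}, are exactly the constant-factor solutions of the travelling salesman problem. The Hilbert and Morton orderings of a cubic lattice are examples.

Implied constants below may depend on $\beta,\gamma,c,\alpha,\tau$ and on an exponent $\varepsilon$ when one appears. They never depend on $n$, the graph or the matrices. For a block $Y$, let $\deg_u(Y)$ be the number of blocks of the same size within distance $u$ of $Y$, including $Y$ itself.

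\begin{lemma}\label{lem:degrees}
The following holds for each of the three methods and every ordering $\pi$.
\begin{enumerate}
\item[(a)] If $A$ and $B$ have exponential decay on $G$, then there are at most $\sum_Y\deg_u(Y)^2$ tasks of size $s$. Here $Y$ runs over the blocks of size $s$, and $u=\lceil C\ln(2s)\rceil$ with $C=C(c,\alpha,\tau)>0$.
\item[(b)] If $A_{ij}=B_{ij}=e^{-\alpha d(i,j)}$ and $\tau\le e^{-2\alpha}$, then there are at least $\sum_Y\deg_1(Y)^2$ tasks of size $s$.
\end{enumerate}
\end{lemma}

First we determine what a well-chosen short tour achieves.

\begin{theorem}\label{thm:upper}
Let $G$ have $(\gamma,\beta)$-growth and let $\varepsilon>0$. There is an ordering $\pi$ with $\Lambda(\pi)\le2(n-1)$ such that, for all matrices $A,B$ with exponential decay on $G$, every fixed $\tau>0$ and each of the three methods,
\[
T(\pi)=\begin{cases}O(n),&\beta<3,\\[2pt] O\big(n^{\frac32-\frac{3}{2\beta}+\varepsilon}\big),&\beta\ge3.\end{cases}
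\]
\end{theorem}

The ordering does not depend on the matrices or on the threshold, so it can be reused throughout an iteration such as density matrix purification. The next theorem shows that both the threshold $\beta=3$ and the exponent are sharp.

\begin{theorem}\label{thm:lower}
Let $\beta\ge3$. There is a sequence of graphs with $n\to\infty$, maximum degree four and $(39,\beta)$-growth that has the following property. Let $A_{ij}=B_{ij}=e^{-\alpha d(i,j)}$ with $\alpha>0$, and let $0<\tau\le e^{-2\alpha}$. For every $r\ge1$ there is a constant $c_r>0$ such that, for each of the three methods, every ordering with $\Lambda(\pi)\le rn$ satisfies
\[
T(\pi)\ge c_r\,n^{\frac32-\frac{3}{2\beta}}\ln^{3/2}n.
\]
\end{theorem}

Thus no constant-factor travelling salesman heuristic, and not even an optimal tour, gives linear scaling on these graphs. The bound is $\Omega(n\ln^{3/2}n)$ for $\beta=3$ and exceeds $n^{9/8}$ in order for $\beta=4$. As $\beta$ grows, the exponent approaches the value $3/2$ that \cite{rr} obtains for a pattern with no locality at all. For $\alpha\ge2$ the matrices are symmetric positive definite, because the off-diagonal row sums are at most $4/(e^\alpha-3)<1$.

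If long tours are allowed, the obstruction disappears.

\begin{theorem}\label{thm:free}
Let $G$ have $(\gamma,\beta)$-growth, with any $\beta\ge1$. Fix $c,\alpha,\tau>0$. There is an ordering $\pi$ such that $T(\pi)=O(n)$ for each of the three methods and all matrices $A,B$ having exponential decay on $G$ with constants $c,\alpha$.
\end{theorem}

The analysis in \cite{artemov} allows any pseudo-metric $d$ with polynomial growth. The examples of Theorem \ref{thm:lower} belong to that setting. For Truncmul and Hybrid, Theorems \ref{thm:upper} and \ref{thm:free} also carry over to it, provided that the graph joining indices at distance at most $R_0=\max\{1,\alpha^{-1}\ln(c/\tau)\}$ is connected. Indeed, that graph has $(\gamma R_0^\beta,\beta)$-growth, and $\tilde A,\tilde B$ vanish outside its edges and the diagonal. The tour of Theorem \ref{thm:upper} then depends on $R_0$ and has length at most $2R_0n$.

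\section{Construction details}\label{details}

\subsection{A hierarchy of clusters}

For $P\subseteq I$, let $\partial P$ be the set of edges of $G$ with exactly one end in $P$. The \emph{width} of $P$ is $1+\max_{i,j\in P}d(i,j)$.

\begin{lemma}\label{lem:hierarchy}
Let $G$ have $(\gamma,\beta)$-growth and let $0<\eta\le1$. Put $\rho_0=1$, let $\rho_1$ be sufficiently large in terms of $\beta,\gamma,\eta$, and put $\rho_{j+1}=\rho_j^{1+\eta}$ for $j\ge1$. There are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $I$ into connected sets, called clusters, with the following properties. The partition $\mathcal P_0$ consists of singletons, each partition refines the next, and for every $P\in\mathcal P_j$:
\begin{enumerate}
\item[(i)] the width of $P$ is at most $\rho_j^{1+\eta}$;
\item[(ii)] $|\partial P|\le\gamma|P|/\rho_j$;
\item[(iii)] at most $\ln^2\rho_{j+1}$ clusters of $\mathcal P_{j+1}$ lie within distance $\ln^2\rho_{j+1}$ of $P$.
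\end{enumerate}
\end{lemma}

Since $G$ is connected, (ii) implies that a cluster of $\mathcal P_j$ other than $I$ has at least $\rho_j/\gamma$ elements. In particular, $\mathcal P_j=\{I\}$ for large $j$.

\subsection{The short tour}

Going up through the levels, join the trees spanning the clusters of $\mathcal P_j$ into trees spanning the clusters of $\mathcal P_{j+1}$. The result is a spanning tree $F$ of $G$ in which every cluster induces a subtree. Root $F$ anywhere. The ordering of Theorem \ref{thm:upper} is the depth-first preorder of $F$ in which the children of each vertex are visited in order of increasing subtree size.

\begin{lemma}\label{lem:tree}
This ordering has length at most $2(n-1)$. If $\lambda(Y)$ is the number of edges of $F$ with exactly one end in $Y$, then the blocks of size $s$ satisfy
\[
\sum_Y\lambda(Y)^2=O\Big(\frac ns\ln^2(2s)\Big).
\]
\end{lemma}

Informally, the number three arises as follows. A block made of clusters of width about $\rho$ has at most about $s/\rho$ neighbours. A region of width about $\rho$ contains at most about $\rho^{\beta-1}$ edges between such clusters, and a simple graph with that many edges has average degree at most about $\rho^{(\beta-1)/2}$. The product of the number of blocks, the largest degree and the average degree is $n\rho^{(\beta-3)/2}$.

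\subsection{Graphs on which every short tour is expensive}\label{graphs}

Fix $\beta\ge3$. For an integer $\ell\ge3$, put $m=\lceil\ell^{\beta-1}\ln^\beta\ell\rceil$, and choose independent uniformly random permutations $\sigma_1,\sigma_2$ of $\{1,\dots,m\}$. Let $G_0$ be the 4-regular multigraph with an edge from $v$ to $\sigma_a(v)$ for each $v$ and $a=1,2$. Replace each edge by a path of length $\ell$, called its \emph{link}. The resulting graph $G$ has $n=m(2\ell-1)$ vertices. The vertices of $G_0$ are its \emph{branch vertices}.

When $G$ is connected, cut an ordering $\pi$ into \emph{segments} by grouping the indices $\pi_i$ according to the value of
\[
\Big\lfloor\frac{1}{\ell\sqrt m}\sum_{k<i}d(\pi_k,\pi_{k+1})\Big\rfloor .
\]
If $\Lambda(\pi)\le rn$ with $r\ge1$, there are at most $3r\sqrt m$ segments. Two segments \emph{touch} if they are equal or joined by an edge of $G$.

\begin{lemma}\label{lem:segments}
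For every integer $r\ge1$ there is $\delta>0$ such that the following holds with probability tending to one as $\ell\to\infty$. The graph $G$ is connected, and every ordering with $\Lambda(\pi)\le rn$ has more than $\delta^2m$ ordered pairs of touching segments.
\end{lemma}

So a constant fraction of all pairs of segments touch. This forces order $m^{3/2}$ tasks, although the levels at which they occur depend on the ordering.

\section{Discussion and concluding remarks}\label{conclusion}

For matrices with exponential decay on a graph of polynomial growth, all three recursive methods can be made to run with $O(n)$ tasks. Below cubic growth this can be done along a tour that is within a factor of two of the shortest. From cubic growth on, a short tour and a linear task count can be incompatible. The additional tasks are pure overhead, since the number of scalar products is $O(n)$ in every ordering.

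The graphs of Theorem \ref{thm:lower} are abstract networks. They do not contradict the good behaviour of space filling curves on evenly distributed atoms in three dimensions. They show that this behaviour cannot be deduced from cubic growth and the shortness of the curve alone.

Our results concern task counts. We have not analysed running times or communication, and the constants in the constructions are large. For $\beta\ge3$ the upper and lower bounds differ by a factor of at most $O(n^\varepsilon)$, and the exact order is open. It is also open how long a tour must be before linear scaling becomes possible.

\appendix
\section{Proofs of Lemmas and Theorems}\label{proofs}

When a block size $s$ is fixed, $x\lessapprox y$ means $x\le C\ln^C(2s)\,y$, where $C$ is a constant as in Section \ref{estimates} and does not depend on $s$. With $u$ as in Lemma \ref{lem:degrees}(a), a ball of radius $u$ has $\lessapprox1$ elements. Hence $\deg_u(Y)\lessapprox s$ for every block, and each level of bounded size has $O(n)$ tasks.

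\begin{proof}[Proof of Lemma \ref{lem:degrees}]
(a) If $\tilde A_{XY}\ne0$, then $d(X,Y)\le\alpha^{-1}\ln(c/\tau)$, and likewise for $\tilde B$. Also,
\[
\|A_{XY}\|_F\|B_{YW}\|_F\le c^2s^2e^{-\alpha(d(X,Y)+d(Y,W))}.
\]
So under each test, both $X$ and $W$ lie within distance $u$ of $Y$.

(b) If $d(X,Y)\le1$ and $d(Y,W)\le1$, then both sub-matrices contain an element of size at least $e^{-\alpha}\ge\tau$. These elements survive truncation, and their product is at least $\tau$. So the triple passes all three tests.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hierarchy}]
The partition $\mathcal P_0$ satisfies (i) and (ii). Given $\mathcal P_j$ with these properties, we construct $\mathcal P_{j+1}$ by three successive coarsenings. Put
\[
L=\ln\rho_{j+1},\qquad w=\rho_j^{1+\eta},\qquad t=\rho_{j+1}/\rho_j,\qquad \phi=\gamma/\rho_j .
\]
Then $L$ is large, $wt\le e^{2L}$ and $t\ge e^{\eta L/2}$. Every union $S$ of clusters of $\mathcal P_j$ satisfies $|\partial S|\le\phi|S|$. Choose $C_1=C_1(\beta,\gamma)$ so that $V=e^{C_1L}$ bounds both the number of vertices and the sum of their degrees in every ball of radius $e^{3L}$. All sets to which we apply this bound have width at most $wte^{O(\sqrt L)}\le e^{3L}$.

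\emph{First coarsening: few clusters near each old cluster.}
Contract the clusters of $\mathcal P_j$ to obtain a graph $Q$. Give each node $z$ of $Q$ an independent exponential variable $E_z$ of mean $L^2$. Assign each node $v$ to the centre $z$ maximizing $E_z-d_Q(v,z)$. Almost surely there are no ties. The nodes on a shortest path from $v$ to its centre have the same centre, so the parts are connected.

To each node $v$ we attach two bad events. The first is $E_v>L^4$, and it has probability $e^{-L^2}$. The second is that more than $L^2$ of the numbers $E_z-d_Q(v,z)$ with $d_Q(v,z)\le3L^4$ lie within $2L^2$ of the largest of them. To bound its probability, let $k=\lfloor L^2\rfloor$, and condition on the $(k+1)$st largest number and on which $k$ numbers exceed it. By lack of memory, these exceed it by more than $2L^2$ independently, each with probability at least $e^{-2}$. So the second event has probability at most $(1-e^{-2})^k$.

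Each bad event thus has probability $e^{-\Omega(L^2)}$ and shares variables with $O(V)$ others. The Lov\'asz local lemma \cite{as} states that events of probability at most $p$, each sharing variables with at most $D$ others, can all be avoided if $ep(D+1)\le1$. So we may fix an outcome with no bad event.

Every node is now within $Q$-distance $L^4$ of its centre, and the parts have width at most $(2L^4+1)w$. If the part with centre $z$ comes within $Q$-distance $L^2$ of $v$, then $d_Q(v,z)\le2L^4$, and $E_z-d_Q(v,z)$ is within $2L^2$ of the maximum. There are at most $L^2$ such parts. Contraction does not increase distances, so (iii) holds for this partition and for every coarser one.

\emph{Second coarsening: few outgoing edges.}
Put
\[
a=e^{\sqrt L},\qquad q=\lceil2C_1\sqrt L\rceil,\qquad \theta=1/(7^qat),
\]
so that $(a/3)^q>V$. Start from any remaining part of the first coarsening. Add the whole layer of remaining parts adjacent to the current set as long as this multiplies the number of vertices by more than $1+\theta$. Then remove the resulting set, call it a \emph{cell}, and repeat.

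A cell stops growing after $O(L/\theta)$ layers, since otherwise it would have more than $V$ vertices. So cells are connected and have width at most $wte^{O(\sqrt L)}$. Direct every edge between two cells from the earlier cell to the later one. The edges directed out of a cell $S$ end in its rejected layer, which has at most $\theta|S|$ vertices and is a union of clusters of $\mathcal P_j$. Their number therefore satisfies
\begin{equation}\label{eq:out}
\operatorname{out}(S)\le\phi\theta|S|.
\end{equation}

\emph{Third coarsening: few edges in both directions.}
Let $\mathcal L_0$ be the family of cells with $|\partial S|\le a\phi\theta|S|$. Let $\mathcal L_{i+1}$ consist of $\mathcal L_i$ and all cells $S$ for which at least a third of $\partial S$ leads to cells of $\mathcal L_i$. We claim that $\mathcal L_q$ contains every cell.

By \eqref{eq:out}, a cell outside $\mathcal L_0$ has $\operatorname{out}(S)<|\partial S|/a\le|\partial S|/3$. Hence, for a cell outside $\mathcal L_{i+1}$, at least a third of $\partial S$ consists of incoming edges from cells outside $\mathcal L_i$. Let $\mathcal F$ be any family of cells outside $\mathcal L_{i+1}$, and let $\mathcal F'$ be the family of cells outside $\mathcal L_i$ that send an edge to a member of $\mathcal F$. Then
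\[
\sum_{S\in\mathcal F'}|\partial S|\ge a\sum_{S\in\mathcal F'}\operatorname{out}(S)\ge\frac a3\sum_{S\in\mathcal F}|\partial S|.
\]
Starting from one cell outside $\mathcal L_q$ and applying this $q$ times, we would find cells within $q$ steps of it whose boundaries have total size at least $(a/3)^q>V$. This is impossible, which proves the claim.

For a union $K$ of cells, define its \emph{load} as $\sum_{S\subseteq K}|\partial S|$, summed over its cells. By induction on $i$, we partition $\mathcal L_i$ into connected \emph{groups} $K$ whose load is at most $7^ia\phi\theta|K|$ and whose width is at most $5^i$ times the largest width of a cell. For $i=0$ the groups are single cells.

For the inductive step, form the bipartite graph between the current groups and the new cells, that is, those in $\mathcal L_{i+1}\setminus\mathcal L_i$. Weight each pair by the number of edges between them. The total weight at a new cell $S$ is at least $|\partial S|/3>0$. The total weight at a group is at most its load. If the pairs of positive weight contain a cycle, alternately raise and lower the weights along it by the same amount until one becomes zero. This preserves the total weight at every node, so we may assume that these pairs form a forest.

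Root each tree of the forest at a group. If at least half of the weight at a new cell goes to its children, merge the cell with all its children. Otherwise merge it with its parent. No new cell is merged both upwards and downwards, so every path inside a merged component has at most five nodes. The width bound therefore grows by a factor of at most five. Each new cell keeps at least half of its weight inside its component. So the new cells of a component have total load at most six times that of its old groups. This completes the induction.

Let $\mathcal P_{j+1}$ consist of the groups for $i=q$. They satisfy
\[
|\partial K|\le7^qa\phi\theta|K|=\gamma|K|/\rho_{j+1}.
\]
Their width is at most $wte^{O(\sqrt L)}\le wt^{1+\eta}=\rho_{j+1}^{1+\eta}$, because $t^\eta\ge e^{\eta^2L/2}$ and $L$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
A depth-first traversal crosses each edge of $F$ twice, which gives the bound on the length.

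Let $b(v)$ be the total size of the subtrees of all children of $v$ except the last. The last subtree is the largest, so the subtree of $v$ has at least $(1+1/\gamma)b(v)$ vertices. Consider the tree edges that cross the gap between $\pi_i$ and $\pi_{i+1}$. The upper end of such an edge is either $\pi_i$ or an ancestor $v$ that has $\pi_i$ in the subtree of a child other than the last. Such ancestors have $b(v)\ge1$. If $v'$ and $v$ are two of them and $v'$ lies above $v$, then $b(v')\ge(1+1/\gamma)b(v)$.

Every edge counted by $\lambda(Y)$ crosses one of the two gaps bounding $Y$, and degrees are less than $\gamma$. So there is $C=C(\gamma)$ such that, for every integer $k\ge1$, a block with $\lambda(Y)\ge Ck$ contains a vertex $v$ with $b(v)\ge2^k$ or a child of such a vertex.

Each such $v$ has two children whose subtrees have at least $2^k/\gamma$ vertices. The vertices with subtrees of at least that size form a tree with at most $\gamma n2^{-k}$ leaves, and hence at most that many branching vertices. So $O(n2^{-k})$ blocks have $\lambda(Y)\ge Ck$, and
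\[
\sum_Y\lambda(Y)^2=O\Big(\frac ns+\sum_{k\ge1}k\min\Big\{\frac ns,\frac n{2^k}\Big\}\Big)=O\Big(\frac ns\ln^2(2s)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\eta\in(0,1]$ so small that $\beta'=\beta(1+\eta)^3$ satisfies $\beta'<3$ if $\beta<3$, and $\frac3{2\beta'}>\frac3{2\beta}-\varepsilon$ otherwise. Use the ordering of Section \ref{details}. By Lemma \ref{lem:degrees}, it suffices to estimate $\sum_Y\deg_u(Y)^2$ for each size $s$. We may assume that $s$ exceeds a large constant and that $s<n$.

Say that a block $Y$ \emph{splits} a cluster $P$ if $\emptyset\ne Y\cap P\ne P$. Since $P$ induces a subtree of $F$, it then contains an edge counted by $\lambda(Y)$. So $Y$ splits at most $\lambda(Y)$ clusters of each level. Let $k(P)$ be the number of blocks that split $P$. Then $P$ meets $\max\{1,k(P)\}$ blocks, and Lemma \ref{lem:tree} gives
\begin{equation}\label{eq:splits}
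\sum_{P\in\mathcal P_j}k(P)\le\sum_Y\lambda(Y)\lessapprox\frac ns\qquad\text{for every }j.
\end{equation}

Let $Y_j$ be the union of the clusters of $\mathcal P_j$ that lie in $Y$ but whose parents in $\mathcal P_{j+1}$ do not. These sets partition $Y$, and $Y_j$ is covered by clusters of $\mathcal P_{j+1}$ that $Y$ splits. By the remark after Lemma \ref{lem:hierarchy}, $Y_j$ is empty unless $\rho_j\le\gamma s$. We consider only these $j$, of which there are $\lessapprox1$. Let $D_j(Y)$ be the number of blocks other than $Y$ within distance $u$ of $Y_j$. Then
\begin{equation}\label{eq:levels}
\sum_Y\deg_u(Y)^2\lessapprox\frac ns+\max_j\sum_YD_j(Y)^2 .
\end{equation}
By (i) and the growth condition, the clusters of $\mathcal P_{j+1}$ and $\mathcal P_{j+2}$ have $O(\rho_j^{\beta'})$ elements.

Suppose first that $\rho_j^{\beta'}\le s^{1/4}$. Then $D_j(Y)\lessapprox|Y_j|\lessapprox\lambda(Y)s^{1/4}$, and Lemma \ref{lem:tree} gives
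\begin{equation}\label{eq:small}
\sum_YD_j(Y)^2\lessapprox ns^{-1/2}.
\end{equation}

Now suppose that $\rho_j^{\beta'}>s^{1/4}$. A vertex outside $Y_j$ within distance $u$ of $Y_j$ is within distance $u$ of an edge of $\partial Y_j$. Property (ii) therefore gives
\begin{equation}\label{eq:max}
D_j(Y)\lessapprox|\partial Y_j|\le\gamma s/\rho_j.
\end{equation}

Next we estimate $\sum_YD_j(Y)$. For every pair $(Y,X)$ counted by this sum, choose $y\in Y_j$ and $x\in X$ with $d(x,y)\le u$. Charge the pair to the cluster $P'\in\mathcal P_{j+2}$ containing $x$. We bound the charge to $P'$ in two ways.

The vertices $x$ and $y$ lie in different clusters of $\mathcal P_j$. So both are within distance $u$ of an edge leaving a cluster of $\mathcal P_j$ contained in $P'$. By (ii), there are at most $\gamma|P'|/\rho_j$ such edges. The charge is thus $\lessapprox M$, where
\[
M=\min\{n,\rho_j^{\beta'}\}/\rho_j .
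\]
On the other hand, $X$ meets $P'$, and $Y$ splits a cluster $P\in\mathcal P_{j+1}$ within distance $u$ of $P'$. Let $g(P')$ be the sum of $k(P)$ over all these $P$. The charge is at most
\[
g(P')\max\{1,k(P')\}\le\big(g(P')+k(P')\big)^2 .
\]
The geometric mean of the two bounds shows that the charge is $\lessapprox\sqrt M\,(g(P')+k(P'))$.

In the present range of $j$, $\ln\rho_{j+2}$ is bounded above and below by constant multiples of $\ln s$. Since $s$ is large, $u\le\ln^2\rho_{j+2}\lessapprox1$. By (iii), each $P\in\mathcal P_{j+1}$ contributes to $g(P')$ for $\lessapprox1$ clusters $P'$. Summing the charges and using \eqref{eq:splits}, we obtain $\sum_YD_j(Y)\lessapprox\sqrt M\,n/s$. Together with \eqref{eq:max}, this yields
\begin{equation}\label{eq:large}
\sum_YD_j(Y)^2\lessapprox n\,\rho_j^{-3/2}\min\{n,\rho_j^{\beta'}\}^{1/2}.
\end{equation}

If $\beta<3$, the right-hand side of \eqref{eq:large} is at most $n\rho_j^{-(3-\beta')/2}\le ns^{-(3-\beta')/(8\beta')}$. By \eqref{eq:levels} and \eqref{eq:small}, the number of tasks of size $s$ is then $\lessapprox ns^{-\kappa}$ for a constant $\kappa>0$. The sum over the powers of two $s$ is $O(n)$.

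If $\beta\ge3$, then $\min\{n,\rho_j^{\beta'}\}\le n^{1-3/\beta'}\rho_j^3$, so the right-hand side of \eqref{eq:large} is at most $n^{3/2-3/(2\beta')}$. There are $O(\ln n)$ sizes, and the choice of $\eta$ absorbs all logarithmic factors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:segments}]
A set of $k$ branch vertices is invariant under both permutations with probability $\binom mk^{-2}$. So $G$ is disconnected with probability at most $\sum_{1\le k\le m/2}\binom mk^{-1}$, which tends to zero.

Suppose that $G$ is connected, $m$ is large, and some ordering of length at most $rn$ has at most $\delta^2m$ ordered pairs of touching segments. We show that $(\sigma_1,\sigma_2)$ then has a short description.

\emph{Explorations.}
Number the segments along the ordering. Join consecutive indices of a segment $X$ by shortest paths. The resulting walk has length less than $\ell\sqrt m$, so it visits at most $\sqrt m+1$ branch vertices. Let $U_X$ be the subgraph of $G_0$ formed by the edges whose links, ends included, meet the walk. It is connected and has at most $5\sqrt m$ vertices and at most $5\sqrt m$ edges.

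Explore each $U_X$ breadth first from some start vertex. That is, handle the vertices in the order in which they are reached. From each one, cross all its edges in $U_X$ not yet crossed in this exploration, taking the four directions $\sigma_1^{\pm1},\sigma_2^{\pm1}$ in a fixed order. Each crossing is a \emph{step}, and the vertex at which it arrives is its \emph{head}.

\emph{Removing heavily used vertices.}
Let $\nu(v)\ge1$ be the number of graphs $U_X$ containing the branch vertex $v$. Then $\sum_v\nu(v)\le15rm$. Put $Z_i=\{v:\nu(v)>2^i\}$. Let $W_i$ be the sum of $\nu(v)$ over the vertices outside $Z_i$ that are adjacent in $G_0$ to $Z_i$. For adjacent $v,v'$, at most $\nu(v')/\nu(v)$ integers $i$ satisfy $\nu(v)\le2^i<\nu(v')$. Hence
\[
\sum_iW_i\le4\sum_{v'}\nu(v')\le60rm .
\]
Among the $600r$ consecutive integers starting from $\lceil\log_2(150r)\rceil$, there is therefore one with $W_i\le m/10$. Put $\mu=2^i$ and $Z=Z_i$. Then $|Z|\le m/10$, and $\mu$ is bounded in terms of $r$.

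Call a vertex outside $Z$ a \emph{gate} if it is adjacent to $Z$ or is the start vertex of an exploration. For large $m$,
\begin{equation}\label{eq:gates}
\sum_{v\text{ a gate}}\nu(v)\le m/10+3r\mu\sqrt m\le m/5.
\end{equation}

\emph{Closing steps.}
Consider a step of the exploration of $U_X$ along an edge $e$, with head $v\notin Z$. Call it \emph{closing} if
\begin{enumerate}
\item[(1)] the same exploration has already reached $v$, or
\item[(2)] some earlier segment $X'$ touches $X$ and satisfies $v\in U_{X'}$ and $e\notin U_{X'}$.
\end{enumerate}
Let $J$ be the set of heads of closing steps. We claim that
\begin{equation}\label{eq:J}
|J|\ge m/(10\mu).
\end{equation}

First, if $X'$ precedes and touches $X$, then every component of $(U_X\cap U_{X'})-Z$ contains a gate or a vertex of $J$. Indeed, let $v$ be the first vertex of the component reached by the exploration of $U_X$. If $v$ is not a gate, it is reached along an edge $e$ from an earlier vertex outside $Z$. That vertex is not in the component, so $e\notin U_{X'}$, and the step is closing.

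Now take disjoint copies of the graphs $U_X-Z$, and write $(X,v)$ for the copy of $v$ in $U_X-Z$. For each $v$ that is a gate or lies in $J$, connect its copies by $\nu(v)-1$ extra edges. Call the resulting graph $\Gamma$. Send each copied edge to its original and each extra edge to zero. This defines a linear map from the cycle space of $\Gamma$ to the cycle space of $G_0-Z$, both taken over $\mathbb F_2$. We show that it is onto.

Suppose that $X$ and $X'$ touch and that $v\notin Z$ lies in both $U_X$ and $U_{X'}$. Then some walk from $(X,v)$ to $(X',v)$ has image zero. This is trivial if $X=X'$. Otherwise, go inside the component of $(U_X\cap U_{X'})-Z$ to a gate or a vertex of $J$, change copies there, and return along the same path.

Let $X(v)$ be the segment containing $v$, and let $e=vv'$ be an edge of $G_0-Z$. The segments containing the successive vertices of its link form a sequence from $X(v)$ to $X(v')$. Consecutive members touch, and $e\in U_X$ for each member $X$. So we can walk from $(X(v),v)$ to $(X(v'),v)$ with image zero, and then to $(X(v'),v')$ with image $e$. Concatenating these walks lifts every cycle of $G_0-Z$ to a closed walk in $\Gamma$. The map is therefore onto.

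The cycle space of $G_0-Z$ has dimension at least $(2m-4|Z|)-(m-|Z|)\ge7m/10$. Deleting from $\Gamma$ the extra edges and the closing steps of type (1) leaves a forest. Each $v\in J$ is the head of at most $4\mu$ steps. By \eqref{eq:gates}, the cycle space of $\Gamma$ thus has dimension at most $5\mu|J|+m/5$. Comparing the two dimensions proves \eqref{eq:J}.

\emph{Making the closing edges new.}
For each $v\in J$, fix a closing step with head $v$, its segment $X$, and the segment $X'$ from (2). In case (1) take $X'=X$. Keep each segment independently with probability $1/\mu$. With probability at least $\mu^{-2}(1-1/\mu)^\mu\ge\mu^{-2}/4$, the segments $X$ and $X'$ are kept and no other segment whose graph contains $v$ is kept. Fix a choice for which this happens for at least $m/(40\mu^3)$ vertices $v\in J$.

Run the explorations of the kept segments one after another, in their order. Each of the selected steps crosses an edge that no previous step in this run has crossed. Moreover, its head has already been reached in the exploration of a kept segment touching $X$.

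At most $\delta\sqrt m$ segments touch more than $\delta\sqrt m$ segments, and their explorations have at most $5\delta m$ steps altogether. Discard the selected steps that belong to them. If $\delta$ is small in terms of $r$, at least $\kappa m$ selected steps remain, where $\kappa=\kappa(r)>0$. For each of these, the head belongs to a list of at most $\delta\sqrt m\cdot5\sqrt m=5\delta m$ vertices, namely those reached so far by the kept segments touching $X$.

\emph{The description.}
First record the number of segments, which pairs of them touch, which are kept, and their start vertices. For each kept $X$ and each vertex of $U_X$, in the order reached, record four bits telling which directions belong to $U_X$. There are at most $C^m$ such records, where $C$ depends only on $r$.

A decoder can now run the explorations, provided it is told the head whenever an edge is crossed for the first time. For the remaining selected steps, give the position of the head in the list above, which the decoder knows. For the other first crossings, give the head itself. At the end, give in a fixed order all values $\sigma_a(v)$ that are still unknown.

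This uses exactly one entry for each of the $2m$ edges, and one more bit per entry tells which form it has. The description determines $(\sigma_1,\sigma_2)$. For $\delta\le1/5$, the number of pairs that can be described is thus at most
\[
(4C)^m\,m^{2m}\,(5\delta)^{\kappa m}.
\]
There are $(m!)^2\ge(m/e)^{2m}$ pairs in total. If $\delta$ is small enough in terms of $r$, the ratio is at most $2^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first check the growth of the graphs of Section \ref{graphs}. From any vertex there are at most $12\cdot3^{k/\ell}$ non-backtracking walks of length $k$. So $|N_d(i,R)|\le13R\,3^{R/\ell}$ for $R\ge1$. This is at most $39R$ when $R\le\ell$. It is at most $13R\ell^2\le13R^\beta$ when $\ell\le R\le\ell\ln\ell$. For larger $R$, we use $n\le4(\ell\ln\ell)^\beta\le4R^\beta$. Thus $G$ has $(39,\beta)$-growth whenever it is connected. Also $n=\Theta((\ell\ln\ell)^\beta)$, and hence
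\[
m=\Theta(n/\ell)=\Theta(n^{1-1/\beta}\ln n).
\]

Let $r$ be an integer, let $G$ satisfy the conclusion of Lemma \ref{lem:segments}, and let $\Lambda(\pi)\le rn$. For a segment $X$, let $D(X)$ be the number of segments that touch $X$ and have at least $|X|$ elements. Then $\sum_XD(X)\ge\delta^2m/2$.

Let $s$ be the power of two with $|X|\le s<2|X|$. The segment $X$ meets at most two blocks of size $s$. Each block of size $s$ meets at most three segments having more than $s/2$ elements. So some block $Y$ of size $s$ meeting $X$ has $\deg_1(Y)\ge D(X)/6$, and each block is chosen in this way for at most three segments. Lemma \ref{lem:degrees}(b) and the Cauchy--Schwarz inequality give
\[
T(\pi)\ge\frac1{108}\sum_XD(X)^2\ge\frac1{108}\cdot\frac{(\delta^2m/2)^2}{3r\sqrt m}=\frac{\delta^4}{1296\,r}\,m^{3/2}.
\]

Finally, choose the $k$th graph of the sequence so that it satisfies the conclusion of Lemma \ref{lem:segments} for all $r=1,\dots,k$. This is possible when $\ell$ is large. For a given $r$, the estimate then holds for all but finitely many graphs of the sequence. Since $T(\pi)\ge1$, decreasing $c_r$ covers the others.
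\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
We use the theorem of Krauthgamer and Lee \cite[Theorem 5.8]{kl} in the form given in \cite[Theorem 1.3]{by}. It states that a connected graph with $|N_d(i,R)|\le(R+1)^\rho$ for all $i$ and $R\ge1$ has an injective map $f$ into $\mathbb Z^k$, where $k$ is bounded in terms of $\rho$, such that $\|f(i)-f(j)\|_\infty\le d(i,j)$. Its hypothesis holds here with $\rho=\beta+\log_2\gamma$.

Choose $\xi_0\in[0,1)$ and $\xi\in[0,1)^k$ uniformly and independently. Sort the indices by
\[
h(i)=\xi_0+\xi\cdot f(i)\bmod1 .
\]
Since $f$ is injective, the values $h(i)$ are uniform and pairwise independent. We show that for $s>8$,
\begin{equation}\label{eq:hash}
\mathbb E\sum_Y\deg_u(Y)^2\lessapprox ns^{-1/3}.
\end{equation}
Summing over $s$ and applying Lemma \ref{lem:degrees}(a) then proves the theorem.

If $n<s^{4/3}$, the sum is at most $(2n/s)^3\le8ns^{-1/3}$. Otherwise divide the circle $[0,1)$ into $\lfloor n/s^{4/3}\rfloor$ equal arcs. Let $n_J$ be the number of indices mapped into the arc $J$. Its mean $\mu$ lies in $[s^{4/3},2s^{4/3}]$, and its variance is at most $\mu$. Call $J$ \emph{irregular} if $|n_J-\mu|>\mu/2$. Such an arc has $n_J+\mu\le10(n_J-\mu)^2/\mu$, so
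\begin{equation}\label{eq:irregular}
\mathbb E\sum_{J\text{ irregular}}(n_J+\mu)\le10n/\mu .
\end{equation}

Call $J$ and $J'$ \emph{partners} if $J+\xi\cdot v$ meets $J'$ for some $v\in\mathbb Z^k$ with $\|v\|_\infty\le u$. This relation is symmetric and reflexive. Each arc has at most $2(2u+1)^k\lessapprox1$ partners, and indices within distance $u$ lie in partner arcs. Call a block \emph{bad} if one of its indices lies in an arc that has an irregular partner.

The indices in $J$ meet at most $2+n_J/s$ blocks. A block that is not bad lies in at most two arcs, because a regular arc holds more than $s$ indices. All partners of these arcs are regular, so the block has $\deg_u(Y)\lessapprox s^{1/3}$. Such blocks contribute $\lessapprox ns^{-1/3}$ to \eqref{eq:hash}.

The number of bad blocks is $\lessapprox s^{-1}\sum_{J\text{ irregular}}(n_J+\mu)$, and each has $\deg_u(Y)\lessapprox s$. By \eqref{eq:irregular}, their expected contribution is $\lessapprox sn/\mu\le ns^{-1/3}$. This proves \eqref{eq:hash}.
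\end{proof}

\end{document}
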